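# Signs Are Enough: The Exact Optimality of RaBitQ among Unbiased Bitwise Estimators with Rounded Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

RaBitQ stores the signs of a rotated $D$-dimensional vector and estimates inner products with bitwise operations against a randomly rounded query. Its error has the optimal order $1/\sqrt D$, but its variance is 71% above the information-theoretic limit. Since the estimator works on any bit string, one may hope to close this gap at no query-time cost by choosing the bits jointly or by learning the codebook. We prove that this is impossible for Gaussian data under two conditions: the estimation error is uncorrelated with the data vector, and rounding adds noise of relative variance $\lambda\ge0.03$ to the query. Every such estimator on $D$ bits, with any encoder, has mean squared error at least $\frac\pi2(1+\lambda)-1$. Only the signs of an orthonormal basis attain this value. The proof extracts independent noise from the bits of an arbitrary encoder. The same method gives a sharp limit on query-aware encoding and a sharp transference inequality for lattices, neither of which needs the two conditions.

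## 1 Introduction

Approximate nearest neighbor (ANN) search spends much of its time estimating inner products from short quantization codes. RaBitQ [1] makes this step very cheap. In the index phase, it rotates a data vector and keeps the sign of each coordinate. In the query phase, it rotates the query, rounds it at random to a few bits per coordinate, and computes its inner product with the stored signs by bitwise-and and popcount. The estimator is unbiased, and its error matches the lower bound of Alon and Klartag [2] up to a constant factor.

The constant matters, because it sets the width of the confidence interval that decides which vectors are re-ranked. For unit vectors, the variance of RaBitQ is about $(\pi/2-1)/D\approx0.571/D$. Rate-distortion theory allows $0.333/D$ with the same number of bits [3, 4]. Codes that use table look-ups already improve on RaBitQ [5].

It is less clear whether the bitwise estimator itself is responsible for the gap. That estimator is linear in the stored bits and does not depend on how they were chosen. An index could use a skewed codebook and search all $2^D$ strings for the best one, in the spirit of additive quantization [6] and optimized binary sketches [7]. The best bound we know of for arbitrary encoders is the rate-distortion bound. Exact optimality of orthogonal signs has been proved when each bit is the sign of a linear function [8], which excludes such searches.

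**Table 1: Lower bounds on the mean squared error of unbiased estimation from $D$ bits, for standard Gaussian data.**

| | Encoder | Estimator | Bound | Met by sign codes |
|---|---|---|---|---|
| Rate-distortion [3, 4] | Arbitrary | Arbitrary | $1/3$ | No |
| Implied by [8] | Signs of linear functions | Linear, exact query | $\pi/2-1$ | Yes |
| This paper | Arbitrary | Linear, rounded query with $\lambda\ge0.03$ | $\frac\pi2(1+\lambda)-1$ | Yes, and only by them |

In this paper, we determine the exact constant for arbitrary encoders. The obstacle is that an encoder can correlate the errors of its bits and push them into directions which the estimator attenuates. Bounds on individual bits do not prevent this, and the entropy bound loses the constant. Our argument has two components.

**Noise Extraction:** From any encoder we construct $D$ independent random variables, where the $k$th is correlated with the error of the $k$th bit. For sign codes, the guaranteed correlation is exact.

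**Error Accounting:** The guarantee weakens when the linear parts of the bits are close to dependent. In that case the estimator must amplify the query, and with it the rounding noise. We show that this cost outweighs the possible gain.

The paper makes three contributions.

1. We prove that sign codes are the unique optimal encoders for unbiased bitwise estimation whenever $\lambda\ge0.03$, in every dimension (Theorem 3.5). RaBitQ's default 4-bit rounding reaches this noise level at about $D=1000$.
2. We prove that query-aware encoding into a hypercube can reduce the error at most from the arithmetic mean of the query spectrum to its harmonic mean (Theorem 4.1).
3. We prove that the mean squared distance to a lattice is at least $\frac1{12}\sum_k\|\mathbf u_k\|^{-2}$ for any linearly independent dual vectors $\mathbf u_k$, with equality for rectangular grids (Theorem 4.2).

We do not settle the question in full. For $\lambda<0.03$ we obtain only an approximate bound, and Theorem 3.5 does not cover errors that are correlated with the data vector.

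Section 2 defines the model, and Section 3 presents the main result. Section 4 gives the two further bounds. Sections 5 and 6 cover earlier work and what remains open. All proofs are in the appendix.

## 2 Bitwise Estimators and Their Error

**Bitwise Estimators.** The data vector is $\mathbf x\sim N(0,I_D)$, so its direction is uniform, as for the well-normalized data of [1]. The query $\mathbf q$ is an independent uniform unit vector, and the target is $\langle\mathbf x,\mathbf q\rangle$.

- In the *index phase*, an encoder maps $\mathbf x$ to $\mathbf b\in\{\pm1\}^D$. It may be randomized and may take unlimited time.
- In the *query phase*, the method computes a vector $\mathbf q'\in\mathbb R^D$ and a number $t$ as arbitrary functions of $\mathbf q$. It rounds $\mathbf q'$ to $\bar{\mathbf q}=\mathbf q'+\mathbf r$ and outputs $\langle\mathbf b,\bar{\mathbf q}\rangle+t$.

Given $\mathbf q$, the coordinates of $\mathbf r$ have mean zero and are independent of each other and of $(\mathbf x,\mathbf b)$. The *rounding level* is $\lambda=\mathbb E\|\mathbf r\|^2/\mathbb E\|\mathbf q'\|^2$. Any rotation sampled when the index was built is regarded as fixed. We write MSE for the mean squared error of the output.

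**Unbiasedness.** We call the estimator *unbiased* if, for every query, its error is uncorrelated with $\mathbf x$. In other words, regressing the estimate on the data vector returns the query. This is a property of the fixed index. It does not follow from unbiasedness on average over rotations.

Let $M=\mathbb E[\mathbf b\mathbf x^\top]$ and $\Sigma=\operatorname{Cov}(\mathbf b)$. Unbiasedness says that $M^\top\mathbf q'=\mathbf q$ for every $\mathbf q$, so $M$ is invertible. Before rounding, the error has variance $\mathbf q'^\top\Sigma\mathbf q'-1$. Rounding adds $\mathbb E\|\mathbf r\|^2$. Averaging over $\mathbf q$ gives

$$\mathrm{MSE}\ \ge\ \frac1D\operatorname{tr}\!\big[(MM^\top)^{-1}(\Sigma+\lambda I)\big]-1,\tag{1}$$

with equality when $t$ centers the estimate.

Put $\rho=\sqrt{2/\pi}$. For a unit vector $\mathbf v$ we have $\mathbb E[b_k\langle\mathbf x,\mathbf v\rangle]\le\mathbb E|\langle\mathbf x,\mathbf v\rangle|=\rho$. Hence every row $M_k$ satisfies

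$$\|M_k\|\le\rho,\quad\text{with equality only if } b_k=\operatorname{sign}\langle M_k,\mathbf x\rangle\text{ almost surely}.\tag{2}$$

This already shows that no method beats signs on the $D$ queries proportional to the rows of $M$. It does not bound the error on a typical query, because those rows need not be orthogonal.

**RaBitQ.** A *sign code* is $\mathbf b=\operatorname{sign}(P\mathbf x)$ with $P$ orthogonal. It has $M=\rho P$ and $\Sigma=I$, so its MSE is $\frac\pi2(1+\lambda)-1$. RaBitQ uses this code and replaces the constant scale $1/\rho$ by the stored factor $\|\mathbf x\|^2/\|P\mathbf x\|_1$. By symmetry it is also unbiased in our sense. The factor tends to $1/\rho$ in mean square as $D$ grows.

RaBitQ rounds to $B_q$ bits on a grid spanning the coordinates of $\mathbf q'$. If their range is $R$ times their root mean square, then $\lambda\approx R^2/(6(2^{B_q}-1)^2)$. This gives the following approximate values.

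| $D$ | Typical $R$ | $\lambda$ for $B_q=3$ | $\lambda$ for $B_q=4$ |
|---|---|---|---|
| 128 | 5.2 | 0.09 | 0.020 |
| 1000 | 6.5 | 0.14 | 0.031 |

**Table 2: Notations.**

| Notation | Definition |
|---|---|
| $\rho$, $\gamma$ | $\sqrt{2/\pi}\approx0.797885$ and $1/\sqrt{2\ln2}\approx0.849322$ |
| $\phi$, $\Phi$ | The standard normal density and distribution function |
| $J(p)$ | $\phi(\Phi^{-1}(p))$, with $J(0)=J(1)=0$ |
| $\sigma(\ell)$ | $\sqrt{1-2\rho\ell+\ell^2}$, the standard deviation of $\operatorname{sign}(X)-\ell X$ for $X\sim N(0,1)$ |
| $\sigma_0$ | $\sigma(0.96)\approx0.624229$ |
| $T(\ell)$ | $\sigma_0\,(1+0.4\ln(\ell/0.96))$ |
| $Q_Y$ | The quantile function of $Y$ |

## 3 The Optimality of Sign Codes

Section 3.1 reduces an arbitrary encoder to one-dimensional problems. Section 3.2 solves those problems, and Section 3.3 combines the answers.

### 3.1 Extracting Independent Noise from an Encoder

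Consider the error $d_k=b_k-\ell x_k$ of one bit. It may depend on all of $\mathbf x$. However, the bit has only two values, so it cannot cancel the continuous variation of $x_k$. We want to use this fact for every $k$ without counting any randomness twice.

We visit the coordinates in order. At step $k$ we discard $x_k$ and put in its place the rank of $d_k$, conditional on all the other current coordinates. The coordinates stay independent throughout. This adapts the triangular maps of Rosenblatt [9] and Knothe [10].

**Lemma 3.1 (Independent Ranks).** *Let $x_1,\dots,x_D$ be independent random variables with densities. Let $d_k=n_k-\ell_kx_k-z_k$, where $n_k$ is any integer-valued random variable, $\ell_k\ne0$ is a constant, and $z_k$ is a function of $x_{k+1},\dots,x_D$. There are independent uniform variables $U_1,\dots,U_D$ on $(0,1)$ with the following properties, where $\mathcal F_k$ is generated by $U_1,\dots,U_{k-1},x_{k+1},\dots,x_D$.*

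1. *Each of $x_k$ and $U_k$ is independent of $\mathcal F_k$.*
2. *Almost surely $d_k=Q_k(U_k)$, where $Q_k$ is the quantile function of $d_k$ given $\mathcal F_k$.*

A *score* is a nondecreasing function $g$ on $(0,1)$ with $\int g=0$ and $\int g^2=1$. Define the *spread* of $Y$ by

$$S_g(Y)=\int_0^1g(p)\,Q_Y(p)\,dp .$$

Adding a constant to $Y$ does not change its spread. For fixed scores $g_k$, the variables $\psi_k=g_k(U_k)$ have mean zero and identity covariance. Moreover, $\mathbb E[\psi_kd_k\mid\mathcal F_k]$ is the spread of the conditional law of $d_k$, and $x_k$ keeps its original law under this conditioning.

### 3.2 Bounding the Noise of a Single Bit

In the next two lemmas, $X\sim N(0,1)$, the sign $\beta\in\{\pm1\}$ is coupled with $X$ in any way, $\ell>0$, and $Y=\beta-\ell X$.

**Lemma 3.2 (Sharp Spread).** *Let $f$ be the density of $\ell X$ and let $h=\min_{0\le a\le1}\big(f(1-a)+f(1+a)\big)$. There is a score $g$, depending only on $\ell$, such that*

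$$S_g(Y)\ \ge\ \Big(\int(1-|y|)^2\min\{f(y),h\}\,dy\Big)^{1/2}.\tag{3}$$

*If $\ell\le\gamma$, then $h=2f(1)$. If $\ell\ge\gamma$, the right side of (3) equals $\sigma(\ell)$.*

Thus, for $\ell\ge\gamma$, no rule for choosing the bit gives a smaller spread than $\beta=\operatorname{sign}(X)$. For small $\ell$ we need a second bound, which uses the fact that an informative bit cannot be constant.

**Lemma 3.3 (Spread of an Unbalanced Bit).** *Let $p=\mathbb P\{\beta=1\}$ and $g(u)=\sqrt3(2u-1)$. Then*

$$S_g(Y)\ \ge\ \sqrt{3/\pi}\,\ell+2\sqrt3\,\big(p(1-p)-\ell J(p)\big).$$

We now return to an encoder with invertible $M$. Rotating $\mathbf x$ changes neither $MM^\top$ nor $\Sigma$. We may therefore assume that $M$ is upper triangular with positive diagonal. Set

$$\mathbf d=\mathbf b-\frac{0.96}{\rho}M\mathbf x,\qquad\ell_k=\frac{0.96}{\rho}M_{kk}\in(0,0.96].\tag{4}$$

The coordinates of $\mathbf d$ have the form required by Lemma 3.1. The constant $0.96$ exceeds $\gamma$, so sign codes fall in the range where Lemma 3.2 is exact.

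**Lemma 3.4 (Noise of a Code).** *There is a random vector $\boldsymbol\psi$ with mean zero and identity covariance such that $\mathbb E[\psi_kd_k]\ge T(\ell_k)$ for every $k$.*

Since $T$ is affine in $\ln\ell$, the sum $\sum_kT(\ell_k)$ depends only on $\det M$. This lets us pass from individual bits to the eigenvectors of $MM^\top$, where the error (1) is measured.

### 3.3 Bounding the Error of the Estimator

**Theorem 3.5 (Optimality).** *Let $D\ge1$ and $\lambda\ge0.03$. Every encoder with invertible $M$ satisfies*

$$\operatorname{tr}\!\big[(MM^\top)^{-1}(\Sigma+\lambda I)\big]\ \ge\ \frac\pi2(1+\lambda)D,$$

*with equality if and only if it is a sign code. Hence every unbiased bitwise estimator with rounding level $\lambda$ has*

$$\mathrm{MSE}\ \ge\ \frac\pi2(1+\lambda)-1 .$$

The theorem has no lower-order term and places no restriction on the encoder. At $\lambda=0.03$ the bound is about $0.618$, compared with the rate-distortion bound of $1/3$.

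The result is stable under a stored factor that concentrates, as RaBitQ's does. We absorb the limiting value of the factor into $\mathbf q'$.

**Corollary 3.6 (Stored Factors).** *Let an unbiased estimator output $\alpha(\mathbf x)\langle\mathbf b,\bar{\mathbf q}\rangle+t$, where $\eta^2=\mathbb E(\alpha-1)^2$ and $\eta\le0.002$. If $\lambda\ge0.03$, then*

$$\mathrm{MSE}\ \ge\ \frac\pi2\big(1+\lambda(1-3\eta)^2-12\eta\big)-1 .$$

For finer queries we have an approximate bound.

**Corollary 3.7 (Finer Queries).** *If $\lambda\le0.03$, every unbiased bitwise estimator has $\mathrm{MSE}\ge\frac13+9.4\lambda$.*

At $\lambda=0.02$ this gives $0.521$, while sign codes achieve $0.602$. At that precision, no encoder reduces the root mean squared error by more than 7%.

## 4 Bounds for Query-Aware Encoders and Lattice Codes

The results of this section need neither rounding noise nor unbiasedness.

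Suppose that queries have a known second-moment matrix $H$. A reconstruction error $\mathbf e$ then costs $\mathbf e^\top H\mathbf e$, and an encoder can steer it toward directions that queries rarely use. ScaNN [11] and GPTQ [12] optimize weighted errors of a related kind. For the codebook $\{\pm a\}^D$, taking signs costs $\sigma(a)^2\operatorname{tr}H$. The best level for signs is $a=\rho$, where $\sigma(a)^2=1-2/\pi$.

**Theorem 4.1 (Query-Aware Encoding).** *Let $H$ be positive definite and $0<a\le\sqrt{2\ln2}$. For every encoder, the error $\mathbf e=a\mathbf b-\mathbf x$ satisfies*

$$\mathbb E[\mathbf e^\top H\mathbf e]\ \ge\ \sigma(a)^2\sum_{k=1}^D\frac1{(H^{-1})_{kk}}\ \ge\ \sigma(a)^2\,\frac{D^2}{\operatorname{tr}H^{-1}} .$$

*For diagonal $H$, taking signs attains the first bound.*

The last expression is invariant under rotations. Learning the rotation and optimizing the bits together can therefore gain at most the ratio of the arithmetic mean to the harmonic mean of the eigenvalues of $H$.

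Codes with more bits per dimension, such as extended RaBitQ [13], store integers and reconstruct on a grid. A general lattice $\mathcal L$ would also allow a linear estimator if its points were stored by their coordinates in a basis. These coordinates are inner products with vectors of the dual lattice $\mathcal L^*$, so small stored integers require short dual vectors. The next theorem shows that short dual vectors force a large error.

**Theorem 4.2 (Transference).** *Let $\mathcal L\subset\mathbb R^D$ be a full-rank lattice, and let $\mathbf x$ be uniform on $\mathbb R^D/\mathcal L$. For any linearly independent $\mathbf u_1,\dots,\mathbf u_D\in\mathcal L^*$,*

$$\mathbb E\operatorname{dist}(\mathbf x,\mathcal L)^2\ \ge\ \frac1{12}\sum_{k=1}^D\frac1{\|\mathbf u_k\|^2}.$$

*Equality holds when the $\mathbf u_k$ form an orthogonal basis of $\mathcal L^*$.*

In particular, the lengths $\|\mathbf u_k\|$ may be taken to be the successive minima of $\mathcal L^*$.

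## 5 Related Work

**Sign Quantization.** Rotation followed by signs and a scale correction appears in DRIVE [14] for mean estimation and in RaBitQ [1] for ANN search. Ann, Lee and Oh [15] compare the inner product errors of several methods of this kind. E8Q [5] reduces RaBitQ's error bound by about 9% using one table look-up per eight dimensions. Its estimator is not linear in the bits.

**Lower Bounds.** Alon and Klartag [2] determine the code length for a given error up to constant factors. Ordentlich and Polyanskiy [16] and Balasubramanian, Bhandari and Kasiviswanathan [17] obtain sharp limits when the decoder is unrestricted. Derpich, Østergaard and Goodwin [4] study the constraint that the error be uncorrelated with the source.

The closest work is that of Shevchenko, Kögler, Hassani and Mondelli [8]. They show that reconstructions $A\operatorname{sign}(W\mathbf x)$ from $m\le D$ bits have expected squared error at least $D-2m/\pi$, attained by orthogonal weights. Their result allows biased decoders and needs no rounding noise. It relies on explicit Hermite expansions of the bits, which are unavailable for an arbitrary encoder.

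**Lattices and Transport.** Banaszczyk [18] bounds the covering radius from above in terms of the dual lattice. In the other direction, the entropy bound for lattice quantizers (see [19]) and Hadamard's inequality give a weaker form of Theorem 4.2. It has the constant $1/(2\pi e)$ in place of $1/12$, and a geometric mean in place of the arithmetic mean. Conditional ranks are classical [9, 10]. Appendix B also uses the standard variational formula for tail means [20].

## 6 Conclusion

For Gaussian data and rounding level at least $0.03$, the signs used by RaBitQ are the best possible input to an unbiased bitwise estimator. At the same code length and rounding level, further accuracy has to come from a different kind of estimator or from structure in the data or the queries.

We conjecture that both conditions can be removed. That is, for every $A\in\mathbb R^{D\times m}$,

$$\mathbb E\min_{\mathbf b\in\{\pm1\}^m}\|\mathbf x-A\mathbf b\|^2\ \ge\ D-\frac{2m}\pi .$$

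Our method does not prove this. It needs each bit to have a direction of randomness that the other bits have not used. Rounding noise and unbiasedness are what make the absence of such a direction costly.

## References

[1] J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. SIGMOD, 2024.

[2] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.

[3] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[4] M. Derpich, J. Østergaard and G. Goodwin. The quadratic Gaussian rate-distortion function for source uncorrelated distortions. DCC, 2008.

[5] S. Lu et al. E8Q: Near-optimal low-bit vector quantization leveraging E8 lattice geometry for fast vector search. arXiv:2612.06162.

[6] A. Babenko and V. Lempitsky. Additive quantization for extreme vector compression. CVPR, 2014.

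[7] R. Balu, T. Furon and H. Jégou. Beyond "project and sign" for cosine estimation with binary codes. ICASSP, 2014.

[8] A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. arXiv:2212.13468.

[9] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.

[10] H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.*, 1957.

[11] R. Guo et al. Accelerating large-scale inference with anisotropic vector quantization. ICML, 2020.

[12] E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. arXiv:2210.17323.

[13] J. Gao et al. Practical and asymptotically optimal quantization of high-dimensional vectors in Euclidean space for approximate nearest neighbor search. SIGMOD, 2025.

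[14] S. Vargaftik et al. DRIVE: One-bit distributed mean estimation. NeurIPS, 2021.

[15] H. Ann, J. Lee and M. Oh. Block-sphere vector quantization. arXiv:2605.19972.

[16] O. Ordentlich and Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780.

[17] K. Balasubramanian, S. Bhandari and S. P. Kasiviswanathan. Query-dependent reading for quantized inner-product estimation: A minimax separation. arXiv:2610.24890.

[18] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.

[19] R. Zamir and M. Feder. On lattice quantization noise. *IEEE Trans. Inform. Theory*, 1996.

[20] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.

# Appendix

## A The Proof of Lemma 3.1

We maintain the invariant that $U_1,\dots,U_{k-1},x_k,\dots,x_D$ are independent. It holds for $k=1$, and it implies that $x_k$ is independent of $\mathcal F_k$.

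Given $\mathcal F_k$, the variable $z_k$ is fixed and $x_k$ has a density. Any prescribed value of $d_k$ confines $x_k$ to a countable set. Thus the conditional law of $d_k$ has no atoms.

Let $U_k$ be the conditional distribution function of $d_k$ evaluated at $d_k$. Given $\mathcal F_k$, it is uniform and satisfies $d_k=Q_k(U_k)$ almost surely. Hence $U_k$ is independent of $\mathcal F_k$, which gives the invariant for $k+1$. ∎

## B The Proof of Lemma 3.2

Put $f_h=\min\{f,h\}$. Define $R\ge0$ by pushing the measure $f_h(y)\,dy$ forward under $y\mapsto\big|1-|y|\big|$ and placing the remaining mass at $0$. Let $W$ be $R$ times an independent uniform sign. Then $\sqrt{\mathbb EW^2}$ is the right side of (3). We use the score $g=Q_W/\sqrt{\mathbb EW^2}$.

### B.1 Comparing the Tails

We claim that for all $c\in\mathbb R$ and $a\ge0$,

$$\mathbb E(|Y-c|-a)_+\ \ge\ \mathbb E(|W|-a)_+ .\tag{5}$$

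Since $|Y-c|\ge\operatorname{dist}(\ell X+c,\{\pm1\})$, the left side is at least

$$G(c)=\int\big(\operatorname{dist}(y+c,\{\pm1\})-a\big)_+\,f_h(y)\,dy .$$

The right side of (5) equals $G(0)$. As $G$ is even, it suffices to show that $G$ is convex.

For $a\ge1$, the first factor of the integrand is $(|y+c|-1-a)_+$, which is convex in $c$.

For $a<1$, the slope of $y\mapsto(\operatorname{dist}(y,\{\pm1\})-a)_+$ rises by $1$ at each of the points $\pm1\pm a$ and falls by $2$ at $0$. Therefore

$$G''(c)=\sum_{\pm}\big[f_h(c-1\pm a)+f_h(c+1\pm a)-f_h(c)\big].$$

Take $c\ge0$ and write $v=c-1\pm a$, so that $-2\le v\le c$.

- If $v\le0$, the definition of $h$ gives $f(v)+f(v+2)\ge h$. Hence $f_h(v)+f_h(v+2)\ge h\ge f_h(c)$.
- If $v>0$, then $f_h(v)\ge f_h(c)$ by monotonicity.

Both brackets are thus nonnegative, which proves (5).

### B.2 Comparing the Spreads

For $p\le1/2$, let $A_Y(p)=\int_0^p\big(Q_Y(1-u)-Q_Y(u)\big)du$. For all $c$ and all $a\ge0$,

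$$A_Y(p)\le2pa+\mathbb E(|Y-c|-a)_+,$$

with equality when $c-a=Q_Y(p)$ and $c+a=Q_Y(1-p)$. Apply the equality to $Y$, then (5), and then the inequality to $W$ with center $0$. This gives $A_Y(p)\ge A_W(p)$.

Because $W$ is symmetric,

$$\int_0^1Q_WQ_Y=\int_0^{1/2}Q_W(1-u)\,dA_Y(u).$$

The weight $Q_W(1-u)$ is nonnegative and nonincreasing on $(0,1/2)$. It is therefore a positive mixture of indicators of intervals $(0,p)$. Replacing $A_Y$ by $A_W$ can only decrease the integral, and the result is $\mathbb EW^2$. This proves (3).

### B.3 The Value of $h$

Let $\ell\le\gamma$ and $\tau=\ell^{-2}\ge2\ln2$. We have

$$f(1-a)+f(1+a)=2f(1)\,e^{-a^2\tau/2}\cosh(a\tau).$$

The function $s^{-2}\ln\cosh s$ is decreasing for $s>0$, and $\cosh\tau\ge e^\tau/2\ge e^{\tau/2}$. For $0\le a\le1$ it follows that

$$\ln\cosh(a\tau)\ge a^2\ln\cosh\tau\ge a^2\tau/2 .$$

Thus $h=2f(1)$.

At $\ell=\gamma$ this value equals $f(0)$. For each $a$, the ratio $(f(1-a)+f(1+a))/f(0)$ increases with $\ell$. Hence $f_h=f$ for $\ell\ge\gamma$, and then $\mathbb EW^2=\mathbb E(1-\ell|X|)^2=\sigma(\ell)^2$. ∎

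## C The Proof of Lemma 3.3

Let $(X',\beta',Y')$ be an independent copy of $(X,\beta,Y)$. For this score, $S_g(Y)=\frac{\sqrt3}2\mathbb E|Y-Y'|$.

Put $\Delta=\ell(X-X')$. If $\beta=\beta'$, then $|Y-Y'|=|\Delta|$. If $\beta=1$ and $\beta'=-1$, then

$$|Y-Y'|\ge2-\Delta=|\Delta|+2-2\Delta_+ .$$

The remaining case is symmetric. Hence

$$\mathbb E|Y-Y'|\ \ge\ \frac{2\ell}{\sqrt\pi}+4p(1-p)-4\ell\,\mathbb E\big[(X-X')_+\mathbf 1\{\beta=1,\beta'=-1\}\big].$$

The last expectation equals

$$\int\mathbb P\{\beta=1,X>v\}\,\mathbb P\{\beta=-1,X\le v\}\,dv\ \le\ \int\min\{p,1-\Phi(v)\}\min\{1-p,\Phi(v)\}\,dv .$$

The right side is attained by $\beta=\operatorname{sign}(X-\theta)$ with $\Phi(-\theta)=p$. Its value is $(1-p)\phi(\theta)+p\,\phi(\theta)=J(p)$. ∎

## D The Proof of Lemma 3.4

Apply Lemma 3.1 to (4) and set $\psi_k=g_k(U_k)$. Fix $k$ and write $\ell=\ell_k$. We take $g_k$ from Lemma 3.2 if $\ell\ge0.73$, and from Lemma 3.3 otherwise. These choices are deterministic, so $\boldsymbol\psi$ has mean zero and identity covariance. Both lemmas apply conditionally on $\mathcal F_k$.

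### D.1 The Range $\gamma\le\ell\le0.96$

Lemma 3.2 gives $\mathbb E[\psi_kd_k]\ge\sigma(\ell)$. For $\ell>\rho$, the function $\sigma$ is increasing and convex, so it is convex in $\ln\ell$. Its derivative with respect to $\ln\ell$ at $0.96$ is $0.96(0.96-\rho)/\sigma_0<0.4\sigma_0$. Hence $\sigma(\ell)\ge T(\ell)$ in this range.

### D.2 The Range $0.73\le\ell<\gamma$

Here $h=2f(1)$, and $f(y)>h$ exactly when $|y|<y_0=\sqrt{1-\ell^2/\gamma^2}$. Since $f$ is convex as a function of $y^2$, on this interval we have

$$f(y)-h\le(f(0)-h)(1-y^2/y_0^2).$$

Integrating against $(1-|y|)^2$ shows that the square of the right side of (3) is at least $\sigma(\ell)^2-\delta(\ell)$, where

$$\delta(\ell)=\frac\rho\ell\Big(1-2e^{-1/(2\ell^2)}\Big)\Big(\frac{2y_0}3-\frac{y_0^2}2+\frac{2y_0^3}{15}\Big).$$

The first and third factors decrease with $\ell$. The second is convex for $\ell^2>1/3$ and vanishes at $\gamma$. Thus $\delta(\ell)/(\gamma-\ell)$ is decreasing. As $\delta(0.73)<0.0542$, we get $\delta(\ell)\le0.455(\gamma-\ell)$.

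The function $\sigma(\ell)^2-0.455(\gamma-\ell)$ is convex. The function $T(\ell)^2$ is concave in this range, because $T\ge0.4\sigma_0$. To five decimal places, their tangents at $0.76$ are respectively

$$0.32417+0.37923(\ell-0.76)\quad\text{and}\quad0.32024+0.37184(\ell-0.76).$$

The first exceeds the second by more than $0.003$ on $[0.73,\gamma]$. This proves the claim in this range.

### D.3 The Range $0<\ell<0.73$

Write $\min\{p,1-p\}=\Phi(-\theta)$ with $\theta\ge0$. The derivative of $p(1-p)$ with respect to $J(p)=\phi(\theta)$ is $(2\Phi(\theta)-1)/\theta$. This increases with $J(p)$, so $p(1-p)$ is a convex function of $J(p)$. Its tangents at $\theta=1.5$ and $\theta=0.7$, rounded downward, give

$$p(1-p)\ge sJ(p)-\kappa\quad\text{for }(s,\kappa)=(0.577,\,0.0125)\text{ and }(0.737,\,0.0468).$$

Let $p=\mathbb P\{b_k=1\mid\mathcal F_k\}$. For a given $p$, a threshold maximizes the correlation of the bit with $x_k$. Thus $\mathbb E[b_kx_k\mid\mathcal F_k]\le2J(p)$. Whenever $s\ge\ell$, Lemma 3.3 now yields

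$$\mathbb E[\psi_kd_k]\ \ge\ \sqrt{3/\pi}\,\ell+\sqrt3\,(s-\ell)\,\mathbb E[b_kx_k]-2\sqrt3\,\kappa .\tag{6}$$

By (4), $\mathbb E[b_kx_k]=M_{kk}=\rho\ell/0.96$. The right side of (6) is therefore at least

$$L(\ell)=0.977\ell+1.439(s-\ell)\ell-3.465\kappa .$$

The concave function $T$ lies below its tangents at $0.15$, $0.3$ and $0.7$. The table lists these tangents with coefficients rounded upward. Since $L$ is concave, it suffices to compare it with each line at the endpoints.

| Interval | $(s,\kappa)$ | Line above $T$ | $L$ at the endpoints, at least | Line at the endpoints, at most |
|---|---|---|---|---|
| $[0,0.2]$ | $(0.577,0.0125)$ | $-0.088+1.665\ell$ | $-0.0434,\ 0.2605$ | $-0.088,\ 0.245$ |
| $[0.2,0.48]$ | $(0.577,0.0125)$ | $0.085+0.833\ell$ | $0.2605,\ 0.4926$ | $0.2516,\ 0.4849$ |
| $[0.48,0.73]$ | $(0.737,0.0468)$ | $0.296+0.357\ell$ | $0.4843,\ 0.5584$ | $0.4674,\ 0.5567$ |

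In each row, $s\ge\ell$ and $L$ exceeds the line. ∎

## E The Proofs of Theorem 3.5 and Its Corollaries

### E.1 Three Constraints on Every Encoder

Let $C=MM^\top/\rho^2$, with eigenvalues $u_j>0$ and orthonormal eigenvectors $\mathbf v_j$. Expanding (4) gives

$$\operatorname{Cov}(\mathbf d)=\Sigma-(1-\sigma_0^2)\,C .$$

Define $y_j\ge0$ by $\operatorname{Var}\langle\mathbf v_j,\mathbf d\rangle=\sigma_0^2y_j^2$. Then

$$\mathbf v_j^\top\Sigma\mathbf v_j=\sigma_0^2y_j^2+(1-\sigma_0^2)u_j .\tag{7}$$

Lemma 3.4 and the Cauchy–Schwarz inequality give

$$\sum_kT(\ell_k)\le\mathbb E\langle\boldsymbol\psi,\mathbf d\rangle=\sum_j\mathbb E\big[\langle\mathbf v_j,\boldsymbol\psi\rangle\langle\mathbf v_j,\mathbf d\rangle\big]\le\sigma_0\sum_jy_j .$$

Since $M$ is triangular, $\prod_k(\ell_k/0.96)^2=\prod_ju_j$. This yields the first constraint,

$$\sum_j(y_j-1-0.2\ln u_j)\ge0 .\tag{8}$$

The second follows from (2):

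$$\sum_j(u_j-1)\le0 .\tag{9}$$

Finally, $\operatorname{tr}\Sigma\le D$ and (7) give $\sum_j[y_j^2-1+\omega(u_j-1)]\le0$, where $\omega=\sigma_0^{-2}-1<1.57$. Using (9) and $0.34\,\omega<0.54$, we obtain

$$\sum_j\big[0.34(y_j^2-1)+0.54(u_j-1)\big]\le0 .\tag{10}$$

### E.2 A Scalar Inequality

We claim that for all $u>0$ and all real $y$,

$$\frac{y^2}u-1+0.076\Big(\frac1u-1\Big)\ \ge\ 2.68\,(y-1-0.2\ln u)-0.34(y^2-1)-0.54(u-1).\tag{11}$$

The difference of the two sides is quadratic in $y$, and its minimum over $y$ is

$$B(u)=\frac{1.34(1-u)}{1+0.34u}+0.536\ln u+0.54(u-1)+0.076\Big(\frac1u-1\Big).$$

Differentiation gives

$$B'(u)=\frac{(u-1)\,c(u)}{u^2(1+0.34u)^2},\qquad c(u)=0.062424u^3+0.4915856u^2-0.40832u+0.076 .$$

The cubic $c$ is strictly convex for $u>0$ and decreasing on $(0,0.3]$. Also $c(0.29)>0$, $-0.0006<c(0.3)<0$ and $c(1)>0$. Hence it has exactly two positive roots, $u_-\in(0.29,0.3)$ and $u_+\in(0.3,1)$.

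It follows that the minimum of $B$ is attained at $u_-$ or at $1$. We have $B(1)=0$. Moreover, $B(0.3)>0.005$ and $0\le B'<0.006$ on $[u_-,0.3]$, so $B(u_-)>0$. This proves (11).

### E.3 The Proof of Theorem 3.5

By (7),

$$\operatorname{tr}\big[C^{-1}(\Sigma+\lambda I)\big]-(1+\lambda)D=\sigma_0^2\sum_j\Big(\frac{y_j^2}{u_j}-1\Big)+\lambda\sum_j\Big(\frac1{u_j}-1\Big).$$

Sum (11) over $j$ and apply (8) and (10). This shows that the right side is at least

$$(\lambda-0.076\,\sigma_0^2)\sum_j\Big(\frac1{u_j}-1\Big).$$

The coefficient is positive, because $0.076\,\sigma_0^2<0.02962$. By (9),

$$\sum_j\Big(\frac1{u_j}-1\Big)\ \ge\ \sum_j\frac{(1-u_j)^2}{u_j}\ \ge\ 0 .$$

Since $(MM^\top)^{-1}=\frac\pi2C^{-1}$, the trace inequality follows. Equation (1) then gives the bound on the MSE.

Equality forces $u_j=1$ for all $j$. The rows of $M$ are then orthogonal and have norm $\rho$, so (2) shows that the encoder is a sign code. Sign codes attain equality by Section 2. ∎

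### E.4 The Proof of Corollary 3.6

Put $\hat\alpha=\alpha/(1+\eta/\rho)$ and $\hat{\mathbf b}=\hat\alpha\mathbf b$, and absorb the constant into the transformed query. In mean-square norm, $\|\hat\alpha\|\le1$ and $\|\hat\alpha-1\|\le3\eta$.

Define $M$, $\Sigma$, $\mathbf d$, $u_j$ and $y_j$ using $\hat{\mathbf b}$. The rows of $M$ have norm at most $(\rho+\eta)/(1+\eta/\rho)=\rho$, and $\operatorname{tr}\Sigma\le D$. Thus (9) and (10) still hold. Equation (1) holds with $\lambda$ replaced by

$$\lambda\,\mathbb E\hat\alpha^2\ \ge\ \lambda(1-3\eta)^2\ >\ 0.02962 .$$

Construct $\boldsymbol\psi$ from $\mathbf b-(0.96/\rho)M\mathbf x$ as in Appendix D. The only change is that $\mathbb E[b_kx_k]\ge M_{kk}-3\eta$, which lowers (6) by less than $4\eta$. Replacing $b_k$ by $\hat b_k$ changes the correlation with $\psi_k$ by at most $3\eta$.

Hence the sum in (8) is at least $-7\eta D/\sigma_0$. The argument of Appendix E.3 then loses at most $2.68\cdot7\sigma_0\eta D\le12\eta D$. ∎

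### E.5 The Proof of Corollary 3.7

For a fixed encoder, let $V(\lambda)$ be the right side of (1). It is affine in $\lambda$, and Theorem 3.5 gives $V(0.03)>0.6179$.

Let $\hat{\mathbf x}=M^{-1}(\mathbf b-\mathbb E\mathbf b)$. Then $\mathbb E\langle\hat{\mathbf x},\mathbf x\rangle=D$ and $\mathbb E\|\hat{\mathbf x}\|^2=D(1+V(0))$. The reconstruction $\hat{\mathbf x}/(1+V(0))$ therefore has expected squared error $DV(0)/(1+V(0))$.

By the Gaussian rate-distortion theorem [3], every reconstruction of $\mathbf x$ from $D$ bits has expected squared error at least $D/4$. Thus $V(0)\ge1/3$. Linear interpolation between $0$ and $0.03$ completes the proof. ∎

## F The Proofs of Theorems 4.1 and 4.2

### F.1 The Proof of Theorem 4.1

Apply Lemmas 3.1 and 3.2 to $d_k=b_k-x_k/a$, noting that $1/a\ge\gamma$. We obtain a vector $\boldsymbol\psi$ with identity covariance such that

$$\mathbb E[\psi_ke_k]\ge a\,\sigma(1/a)=\sigma(a).$$

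Let $c_k=1/(H^{-1})_{kk}$ and $w_k=c_k\psi_k$. Then

$$\mathbb E\langle\mathbf w,\mathbf e\rangle\ge\sigma(a)\sum_kc_k,\qquad\mathbb E[\mathbf w^\top H^{-1}\mathbf w]=\sum_kc_k .$$

The Cauchy–Schwarz inequality gives the first bound. The second is the inequality of arithmetic and harmonic means. For diagonal $H$, the first bound equals $\sigma(a)^2\operatorname{tr}H$, which is the cost of taking signs. ∎

### F.2 The Proof of Theorem 4.2

Let $x_k\in[0,1)$ be the fractional part of $\langle\mathbf u_k,\mathbf x\rangle$. These coordinates define a surjective homomorphism from $\mathbb R^D/\mathcal L$ to $(\mathbb R/\mathbb Z)^D$, so they are independent and uniform.

Let $\mathbf e$ be the nearest lattice point to $\mathbf x$ minus $\mathbf x$. Then $d_k=\langle\mathbf u_k,\mathbf e\rangle$ is an integer minus $x_k$, and Lemma 3.1 applies.

Given $\mathcal F_k$, the variable $d_k$ is uniform modulo $1$. Its conditional density is therefore at most $1$, which means that $Q_k(p)-p$ is nondecreasing. With $\psi_k=\sqrt3(2U_k-1)$, it follows that

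$$\mathbb E[\psi_kd_k]\ \ge\ \sqrt3\int_0^1(2p-1)\,p\,dp=\frac1{\sqrt{12}} .$$

Put $\mathbf w=\sum_k\psi_k\mathbf u_k/\|\mathbf u_k\|^2$ and $K=\sum_k\|\mathbf u_k\|^{-2}$. Then $\mathbb E\|\mathbf w\|^2=K$ and $\mathbb E\langle\mathbf w,\mathbf e\rangle\ge K/\sqrt{12}$. The Cauchy–Schwarz inequality gives $\mathbb E\|\mathbf e\|^2\ge K/12$.

If the $\mathbf u_k$ form an orthogonal basis of $\mathcal L^*$, the Voronoi cell is a box with side lengths $1/\|\mathbf u_k\|$, and equality holds. ∎
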